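\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{\LARGE\bf The minimal number of bits for global stabilization of nonlinear feedforward systems over networks with large delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chain of $n\ge2$ integrators with higher-order feedforward nonlinearities is controlled through a noiseless, order-preserving binary channel whose timing does not depend on the state. When the plant and the arrival times are known, we prove that global asymptotic stabilization is possible if and only if the number $B(t)$ of bits received by time $t$ satisfies $B(t)-\frac{n(n-1)}{2}\log_2t\to\infty$. For two classes of regular transmission schedules we give a time-varying feedback which needs no knowledge of the nonlinearities, of the delays, or of the size of the initial state. On logarithmic schedules it reaches the exact threshold and the optimal order of decay, under delays that may grow linearly in time. On constant-rate schedules it reaches the optimal exponential rate, under delays that grow sublinearly.
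\end{abstract}

\section{Introduction}

How much information a feedback loop must carry is a basic question in networked control; see \cite{survey} for an overview. For linear plants the answer is the data rate theorem: the infimal average rate is determined by the unstable eigenvalues, and a prescribed exponential decay raises it by a known amount \cite{NE,TM}. The theorem has a local nonlinear version \cite{NEMM}, and the cost of a prescribed decay has been studied through stabilization entropy \cite{Col,CH}. Codes which stabilize linear plants at a rate equal to the entropy bound are given in \cite{CZK}. All these results measure information in bits per unit of time.

For nonlinear systems in feedforward form, non-local results are available. De Persis \cite{DP05} showed that they can be stabilized from any known bounded set with an arbitrarily small positive average rate. Ling, Lemmon and Lin \cite{LLL} reduced each packet to one bit, for globally Lipschitz nonlinearities. The work closest to ours is \cite{DP07}. There De Persis, using the nested saturations of \cite{Teel,MMF}, obtained semi-global asymptotic and local exponential stabilization at any positive rate and under any known constant delay. His encoder and decoder contain copies of the plant, and the design uses the delay and a bound on the initial state. Delays and packet losses are treated in \cite{SW}, semi-globally, for plants which admit a feedback that is input-to-state stabilizing with respect to measurement errors.

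The infimal average rate of a feedforward system is therefore zero. This does not tell us which channels are sufficient, since a channel of rate zero may deliver $\sqrt t$ bits by time $t$, or $\log\log t$ bits. In this paper we settle the question for noiseless, order-preserving channels with state-independent timing. If the plant and the arrival times are known, stabilization is possible exactly when the number of received bits exceeds
\[
\frac{n(n-1)}{2}\,\log_2t
\]
by a quantity which tends to infinity, however slowly. It is then possible globally and with an arbitrarily small input. For regular schedules, in a sense made precise below, one feedback scheme works for every plant in the class and for a large family of unknown, time-varying, unbounded delays. In the setting of \cite{DP07} it gives global exponential convergence with one bit per packet, and the exponent is optimal if the packets are periodic. To our knowledge, neither the threshold nor such a scheme has appeared before.

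Several ingredients have antecedents. The number $n(n-1)/2$ measures the polynomial shearing of a Jordan block, and it appears for this reason in the slow entropy of unipotent flows \cite{KVW}. Volume counting, and the removal of the known effect of the input before encoding, are standard \cite{NE,TM,NEMM}. Our scalar quantizer combines zooming \cite{BL} (see \cite{ZY} for recent developments) with step sizes driven by runs of equal bits \cite{Jay} and with overlapping cells \cite{DDGV}. Giving each bit to the coordinate which needs it most is an idea used in \cite{LLL}. The main technical point here is that the search for the state and the effect of the unknown nonlinearities together cost only a \emph{bounded} number of bits over the infinite horizon.

Section \ref{s:pre} describes the plant, the channel and the scheme. The theorems are stated in Section \ref{s:main}. Section \ref{s:coord} relates the state to the transmitted signal, and Section \ref{s:an} contains the analysis. Two lemmas on coding are proved in the Appendix.

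\medskip\noindent{\bf Notation.}
We write $X_i=(x_i,\dots,x_n)$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\log$ is the logarithm to base $2$. The initial time is $t=1$. Throughout,
\[
d=\frac{n(n-1)}2,\qquad L(t)=1+\ln t\le t .
\]
The letter $C$ denotes positive constants which may change from line to line.

\section{Preliminaries}\label{s:pre}

We study the class of plants of \cite{DP07}, with $n\ge2$:
\begin{equation}\label{plant}
\dot x_i=x_{i+1}+h_i(X_{i+1})\quad(1\le i<n),\qquad \dot x_n=u .
\end{equation}
Each $h_i$ is $C^2$ and, for some $M>0$,
\begin{equation}\label{quad}
|h_i(X_{i+1})|\le M|X_{i+1}|^2\qquad\text{if }|X_{i+1}|_\infty\le1 .
\end{equation}
No growth condition is imposed. By continuity, \eqref{quad} holds on every bounded set with a suitable constant. We abbreviate \eqref{plant} as $\dot x=Ax+bu+h(x)$, where $(A,b)$ is the chain of integrators. Solving the equations from the last to the first shows that solutions exist for all times. On compact time intervals they are bounded in terms of bounds on $x(1)$ and $u$.

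A \emph{channel} is a pair of nondecreasing real sequences with $1\le t_k\le\theta_k$ and $t_k\to\infty$. The $k$th bit, $k\ge1$, is sent at time $t_k$ and is received without error at time $\theta_k$. A packet corresponds to repeated values of $t_k$. The sequences do not depend on the state, so the timing carries no information, in contrast with \cite{KFR}. We call $\{t_k\}$ the \emph{schedule}, and set
\begin{equation}\label{rho}
S(t)=\#\{k:t_k\le t\},\quad B(t)=\#\{k:\theta_k\le t\},\quad
\rho(t)=\bigl(t^d\,2^{-B(t)}\bigr)^{1/n}.
\end{equation}
A \emph{coder-controller} consists of two rules. The first gives the $k$th bit as a function of the restriction of $x$ to $[1,t_k]$. The second gives $u(t)$ as a function of $t$, of the bits received by time $t$ and of their arrival times. The resulting inputs must be measurable and locally bounded. Both ends know the schedule and share a clock.

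Two classes of channels will be singled out. A channel is \emph{logarithmic} if $\theta_k-t_k=O(t_k)$ and, for some $C_0>0$ and all $1\le s\le t$,
\begin{equation}\label{log}
d\log(t/s)-C_0\le S(t)-S(s)\le C_0\bigl(1+\log(t/s)\bigr).
\end{equation}
It is \emph{linear with rate at least $R>0$} if $\theta_k-t_k=o(t_k)$ and, for some $C_0>0$ and all $1\le s\le t$,
\begin{equation}\label{lin}
R(t-s)-C_0\le S(t)-S(s)\le C_0(1+t-s).
\end{equation}
The channels of \cite{DP07} have a constant delay and gaps between packets in an interval $[T_m,T_M]$ with $T_m>0$. With one bit per packet they are linear with rate at least $1/T_M$.

\subsection{Encoder for a scalar signal}

An encoder sees real samples $a_1,a_2,\dots$ and emits one bit for each. The encoder and the decoder keep a closed interval $I$, initially $[-1,1]$. The decoder also keeps an estimate, initially $\hat a_0=0$.

The bits are grouped into consecutive blocks, and block $j\ge1$ has $j+2$ bits. A completed block is \emph{constant} if its bits are all equal, and \emph{mixed} otherwise. Put $q_j=2^{-j-2}$. The rules are the following.
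\begin{itemize}
\item Just before the first bit of block $j$, the interval $I$ is dilated about its midpoint by the factor
\[
Z_j=\begin{cases}
1+8q_j&\text{if $j=1$ or block $j-1$ is mixed},\\
q_j^{-1}\,2^{j^{3/2}}&\text{if block $j-1$ is constant}.
\end{cases}
\]
\item Bit $m$ is $1$ if $a_m$ is at least the midpoint of $I$, and is $0$ otherwise. Accordingly, $I$ is replaced by its closed upper or lower half.
\item The estimate $\hat a_m$ is the point of the new interval nearest to $\hat a_{m-1}$.
\end{itemize}
The small dilations have a finite product, and no symbol is reserved for overflow. As a result, a sequence which converges fast enough is tracked as accurately as by plain bisection, up to a constant factor.

\begin{lemma}\label{l:scalar}
We have $|\hat a_m|\le\max_{l\le m}|a_l|$. Suppose moreover that $K\ge1$, $|a|\le K$ and $|a_m-a|\le\delta_m$, where $K\ge\delta_1\ge\delta_2\ge\cdots$. Then, with $C$ depending only on $K$,
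\begin{equation}\label{scalar}
|\hat a_m-a|\le C2^{-m}+4\max_{1\le l\le m}\delta_l\min\bigl\{1,\,2^{\,l-m+Cl^{3/4}}\bigr\}
\end{equation}
for all $m\ge0$. An empty maximum is zero.
\end{lemma}

\begin{proof} See the Appendix. \end{proof}

\subsection{Encoder and controller for delayed channels}

The encoder forms the signal
\begin{equation}\label{xi}
\xi(t)=e^{-At}\bigl(x(t)-\eta(t)\bigr),\qquad \dot\eta=A\eta+bu,\quad\eta(1)=0 .
\end{equation}
This requires neither $u$ nor the delays, because $\eta_n(t)=x_n(t)-x_n(1)$ and $\dot\eta_i=\eta_{i+1}$ for $i<n$.

Each component $\xi_i$ has its own copy of the scalar code. Let $N_i(k)$ be the number of bits, among the first $k$, given to component $i$. Bit $k$ is given to the smallest index $i$ which minimizes
\begin{equation}\label{alloc}
N_i(k-1)-(i-1)\log t_k ,
\end{equation}
and it is computed from the sample $\xi_i(t_k)$. This assignment depends only on the schedule. At time $t$ the decoder has $B_i(t)=N_i(B(t))$ bits of component $i$, and we denote its current estimate by $\hat\xi_i(t)$.

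\begin{lemma}\label{l:alloc}
On a logarithmic or linear channel,
\begin{align}
N_i(k)&=\frac{k-d\log t_k}{n}+(i-1)\log t_k+O(1),\label{Ni}\\
B_i(t)&=-\log\rho(t)+(i-1)\log t+O(1).\label{Bi}
\end{align}
On a logarithmic channel, moreover, $S-B$ is bounded and
\begin{equation}\label{reg}
C^{-1}(s/t)^{C_0}\le\rho(t)/\rho(s)\le C\qquad(1\le s\le t).
\end{equation}
\end{lemma}

\begin{proof} See the Appendix. \end{proof}

To define the controller, fix $\mu>0$ and a nonnegative function $\phi\in C^\infty(\R)$ with support in $[0,1]$ and integral $1$. Let $\zeta_i(t)$ be the point of $[-\mu L(t),\mu L(t)]$ nearest to $\hat\xi_i(t)$, and put
\begin{gather}
w_i(t)=\int_1^t\phi\bigl(L(t)^2-L(s)^2\bigr)\,\zeta_i(s)\,\frac{2L(s)}{s}\,ds,\label{w}\\
y(t)=\sum_{i=1}^nw_i(t)\frac{t^{i-1}}{(i-1)!},\qquad u(t)=-y^{(n)}(t).\label{u}
\end{gather}
All derivatives of $\phi$ vanish at $0$. Hence $w_i$ is smooth and can be differentiated under the integral sign, and all its derivatives vanish at $t=1$. In particular, $u(t)$ is an integral of past values of $\zeta$. Only finitely many bits are sent in bounded time, so the closed loop has a unique solution on $[1,\infty)$.

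We denote this coder-controller by $\Sigma_\mu$. Apart from $\mu$ and the fixed function $\phi$, it depends only on $n$ and on the schedule.

\section{Main result}\label{s:main}

We wish to characterize the channels over which the following property can be obtained.

\begin{definition}
A coder-controller \emph{globally asymptotically stabilizes} \eqref{plant} if:
\begin{itemize}
\item[(a)] for each $\varepsilon>0$ there is $\delta>0$ such that $|x(1)|\le\delta$ implies $|x(t)|\le\varepsilon$ for all $t\ge1$;
\item[(b)] $x(t)\to0$ as $t\to\infty$, uniformly for $x(1)$ in each bounded subset of $\R^n$.
\end{itemize}
\end{definition}

\begin{remark}
The definition concerns the state of the plant, with the encoder and the decoder started at $t=1$ from their prescribed values. In \cite{DP07} the internal variables also tend to zero. We make no such claim for $\Sigma_\mu$, which is time-varying and contains counters and the integrators $\eta$.
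\end{remark}

The first theorem applies to every channel.

\begin{theorem}\label{t:1}
Fix a plant \eqref{plant}--\eqref{quad} and a channel, and allow coder-controllers to depend on both. The following are equivalent.
\begin{itemize}
\item[(i)] For some coder-controller, the set of initial states for which $x(t)\to0$ is not a Lebesgue null set.
\item[(ii)] $\rho(t)\to0$, that is,
\begin{equation}\label{thr}
B(t)-\frac{n(n-1)}2\log t\longrightarrow+\infty .
\end{equation}
\item[(iii)] For every $\bar u>0$, some coder-controller with $|u|\le\bar u$ globally asymptotically stabilizes the plant.
\end{itemize}
\end{theorem}

The second theorem removes the knowledge of the plant and of the delays, on logarithmic and linear channels.

\begin{theorem}\label{t:2}
For every $n\ge2$ and $\bar u>0$ there is $\mu>0$ such that $\Sigma_\mu$ satisfies $|u|\le\bar u$ and has the following properties, for every plant \eqref{plant}--\eqref{quad}.
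\begin{itemize}
\item[(i)] On a logarithmic channel, for each $r>0$ there is $C$ such that
\[
|x(t)|\le C\rho(t)\qquad(t\ge1,\ |x(1)|\le r).
\]
If \eqref{thr} holds, $\Sigma_\mu$ globally asymptotically stabilizes the plant.
\item[(ii)] On a linear channel with rate at least $R$, $\Sigma_\mu$ globally asymptotically stabilizes the plant. For each $r>0$ and $0<\nu<R/n$ there is $C$ such that
\[
|x(t)|\le C2^{-\nu t}\qquad(t\ge1,\ |x(1)|\le r).
\]
\end{itemize}
The constants $C$ may depend on the plant and on the channel. These rates are optimal:
\begin{itemize}
\item[(iii)] Take any coder-controller, even one that depends on the plant and the delays. On a logarithmic channel, $\limsup_{t\to\infty}|x(t)|/\rho(t)>0$ for almost every $x(1)$. On a channel with $S(t)/t\to R$, $\limsup_{t\to\infty}t^{-1}\log|x(t)|\ge-R/n$ for almost every $x(1)$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) covers the plants and the channels of \cite[Theorem 1]{DP07}. The conclusion is now global, and the design does not use $h$, $M$ or the delay. One bit every $T$ units of time gives the exponent $1/(nT)$, whatever the constant delay. The limit $R/n$ agrees with the known bounds of \cite{NE,Col,CH}; the new point is that it is reached globally without a model. Our encoder reads $x_n$ continuously in order to form $\eta$. If the delays are known, as in \cite{DP07}, it can compute $\eta$ from its own bits, and then it needs only the samples $x(t_k)$.
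\end{remark}

\begin{remark}
Send one bit at each time $t_k=\lambda^k$, $\lambda>1$, with delays $O(t_k)$. The average rate is zero. Stabilization is possible if and only if
\[
\lambda<2^{2/(n(n-1))}.
\]
In that case $\Sigma_\mu$ gives $x(t)=O(t^{-\beta})$ with $\beta=(1/\log\lambda-d)/n$, and this order is optimal. At $\lambda=2^{1/d}$, $\Sigma_\mu$ keeps every solution bounded, but under any coder-controller almost every solution fails to tend to zero.
\end{remark}

\section{Change of coordinates}\label{s:coord}

In the coordinates \eqref{xi} the linear part of the plant and the input disappear: $\dot\xi=e^{-At}h(x)$. In components,
\begin{equation}\label{dxi}
\dot\xi_i=\sum_{j=i}^{n-1}\frac{(-t)^{j-i}}{(j-i)!}\,h_j(X_{j+1}).
\end{equation}
Thus $\xi_n$ is constant, and $\xi_i$ is driven only by $X_{i+1}$.

To return to $x$, let $W(t)=[\underline t,t]$ be the set of $s\in[1,t]$ with $L(t)^2-L(s)^2\le1$. Only these $s$ contribute to \eqref{w}. The endpoint $\underline t$ is nondecreasing in $t$, and $\ln(t/\underline t)\le1/(1+L(t))$. Therefore
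\begin{equation}\label{window}
\underline t\ge t/2,\qquad \underline t/t\to1 .
\end{equation}

\begin{lemma}\label{l:coord}
There is $C$, depending only on $n$ and $\phi$, such that under $\Sigma_\mu$ we have $|u|\le C\mu$ and, for all $a\in\R^n$, $t\ge2$ and $1\le j\le n$,
\begin{equation}\label{key}
|x_j(t)|\le C\sum_{i=j}^nt^{i-j}|\xi_i(t)-a_i|
+CL(t)^{j-1}\sum_{i=1}^nt^{i-j}\sup_{s\in W(t)}|\zeta_i(s)-a_i| .
\end{equation}
For $a=0$ this holds for all $t\ge1$.
\end{lemma}

\begin{proof}
For $1\le m\le n$, the $m$th derivative of $L^2$ is bounded by $CL/t^m$. Hence the $m$th derivative in $t$ of $\phi(L(t)^2-L(s)^2)$ is bounded by $C(L(t)/t)^m$. The measure $2L(s)\,ds/s$ gives $W(t)$ mass at most $1$. When $L(t)^2>2$, and in particular for $t\ge2$, the kernel in \eqref{w} has integral $1$. It follows that
\begin{equation}\label{dw}
\bigl|(w_i-a_i)^{(m)}(t)\bigr|\le C\Bigl(\frac{L(t)}t\Bigr)^m\sup_{W(t)}|\zeta_i-a_i|\qquad(0\le m\le n)
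\end{equation}
for $t\ge2$, and for $t\ge1$ if $a_i=0$. With $a=0$, Leibniz' rule gives $|u|\le C\mu L^{n+1}/t\le C\mu$.

By \eqref{u} and the initial conditions, $\eta_j=-y^{(j-1)}$. Put $P(t)=\sum_ia_it^{i-1}/(i-1)!$, so that $P^{(j-1)}=(e^{At}a)_j$. Then
\[
x_j=\bigl(e^{At}(\xi-a)\bigr)_j-(y-P)^{(j-1)} .
\]
The first term is bounded by the first sum in \eqref{key}. Leibniz' rule and \eqref{dw} bound the second term by the second sum.
\end{proof}

\section{Analysis}\label{s:an}

We begin with the closed loop under $\Sigma_\mu$. Fix a plant, a logarithmic or linear channel, $\mu>0$ and $r>0$, and consider the solutions with $|x(1)|\le r$. We write $f\lesssim g$ if $|f(t)|\le Cg(t)$ for all $t\ge1$, or in the stated range of $t$, with $C$ independent of $t$ and of the solution. We write $f\prec t^\alpha$ if $f\lesssim t^{\alpha+\varepsilon}$ for every $\varepsilon>0$. Since $u$ is bounded, $x$, $\xi$ and $\hat\xi$ are bounded on each compact time interval, uniformly over these solutions.

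We first express Lemma \ref{l:scalar} in terms of time.

\begin{lemma}\label{l:time}
Suppose that $|\xi_i(t)-a|\le\delta(t)$ with $\delta$ nonincreasing, where $a$ and $\delta$ may depend on the solution and $|a|+\delta(1)\lesssim1$. Let $\varepsilon>0$. On a logarithmic channel,
\begin{equation}\label{tlog}
\hat\xi_i(t)-a\lesssim t^{1-i}\rho(t)\Bigl[1+\sup_{1\le s\le t}\frac{s^{i-1+\varepsilon}\delta(s)}{\rho(s)}\Bigr].
\end{equation}
On a linear channel,
\begin{equation}\label{tlin}
\hat\xi_i(t)-a\lesssim2^{-(R/n-\varepsilon)t}+\sup_{1\le s\le t}\delta(s)\min\bigl\{1,2^{\varepsilon t-R(t-s)/n}\bigr\},
\end{equation}
and consequently
\begin{equation}\label{tlin2}
\hat\xi_i(t)-a\lesssim\delta(9t/10)+2^{-Rt/(20n)}\qquad(t\ge2).
\end{equation}
\end{lemma}

\begin{proof}
Let the $l$th bit of component $i$ be bit $k$ of the channel, and put $\sigma_l=t_k$. We apply \eqref{scalar} with $m=B_i(t)$ and $\delta_l=\delta(\sigma_l)$. Note that $\sigma_l\le t$ for $l\le m$.

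On a logarithmic channel, boundedly many bits are sent at any one time, and $S-B$ is bounded. Hence $B(\sigma_l)=k+O(1)$ and $B_i(\sigma_l)=l+O(1)$. By \eqref{Bi},
\[
2^{-m}\le Ct^{1-i}\rho(t),\qquad 2^l\le C\sigma_l^{i-1}/\rho(\sigma_l).
\]
Also $l\le S(\sigma_l)\le C(1+\log\sigma_l)$, so $2^{Cl^{3/4}}=O(\sigma_l^\varepsilon)$. This proves \eqref{tlog}.

On a linear channel, Lemma \ref{l:alloc} gives, for $t\ge2$ and $l\le m$,
\[
m=B(t)/n+O(\log t),\qquad l\le S(\sigma_l)/n+O(\log t)=O(t).
\]
Fix $\kappa\in(0,1)$. Since the delays are $o(t_k)$, we have $B(t)\ge S((1-\kappa)t)$ for large $t$. By \eqref{lin}, for such $t$,
\[
m\ge\frac Rn(1-\kappa)t-C\log t,\qquad
m-l\ge\frac Rn\bigl((1-\kappa)t-\sigma_l\bigr)-C\log t .
\]
When $\sigma_l>(1-\kappa)t$, the second inequality holds simply because $m\ge l$. As $l^{3/4}=O(t^{3/4})$, any $\kappa<n\varepsilon/R$ gives \eqref{tlin}. For \eqref{tlin2}, take $\varepsilon=R/(20n)$ and split the supremum at $s=9t/10$.
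\end{proof}

\begin{corollary}\label{c:poly}
If $0<\alpha\le i-1$, $a\lesssim1$ and $\xi_i-a\prec t^{-\alpha}$, then $\hat\xi_i-a\prec t^{-\alpha}$.
\end{corollary}

\begin{proof}
Take $\delta(s)=Cs^{-\alpha+\varepsilon}$ with $0<\varepsilon<\alpha$. On a linear channel, use \eqref{tlin2}. On a logarithmic channel, \eqref{reg} shows that $\rho$ is bounded and that the supremum in \eqref{tlog} is at most $Ct^{i-1-\alpha+2\varepsilon}/\rho(t)$. The error is thus at most $Ct^{-\alpha+2\varepsilon}$.
\end{proof}

We now show that $\xi$ converges, working from the last component to the first. The saturation levels $\mu L(t)$ play the role that nested saturations have in \cite{Teel,MMF,DP07}: they limit the effect of the components not yet treated.

\medskip\noindent{\it Inductive hypothesis $H_p$.}
For each $i\ge p$, $\xi_i(t)$ has a limit $\xi_i^*\lesssim1$, and $\xi_i-\xi_i^*\prec t^{p-1-i}$.

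\medskip\noindent{\it Initial step.} $H_n$ holds because $\xi_n$ is constant.

\medskip\noindent{\it Inductive step.} This is the next lemma.

\begin{lemma}\label{l:ind}
If $2\le p\le n$ and $H_p$ holds, then $X_p\lesssim1$ and $H_{p-1}$ holds.
\end{lemma}

\begin{proof}
For $i\ge p$ the number $\alpha=i+1-p$ lies in $[1,i-1]$. Corollary \ref{c:poly} gives $\hat\xi_i-\xi_i^*\prec t^{p-1-i}$. After a time independent of the solution we have $|\xi_i^*|\le\mu L(t)$, and then
\begin{equation}\label{unsat}
|\zeta_i(t)-\xi_i^*|\le|\hat\xi_i(t)-\xi_i^*| .
\end{equation}
Apply \eqref{key} with $a_i=\xi_i^*$ for $i\ge p$ and $a_i=0$ for $i<p$. For $i<p$ use only $|\zeta_i|\le\mu L$. In view of \eqref{window}, this gives
\[
x_j\prec t^{p-1-j}\qquad(j\ge p).
\]
In particular $X_p\lesssim1$. The quadratic bound on bounded sets now gives $h_j(X_{j+1})\prec t^{2(p-2-j)}$ for $j\ge p-1$. By \eqref{dxi},
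\[
\dot\xi_i\prec t^{2(p-1-i)-2}\qquad(i\ge p-1).
\]
The exponent is at most $-2$. Hence $\xi_i$ has a limit $\xi_i^*\lesssim1$, and $\xi_i-\xi_i^*\prec t^{2(p-1-i)-1}$. For $i\ge p-1$ this exponent is at most $p-2-i$, as $H_{p-1}$ requires.
\end{proof}

Thus $H_1$ holds and $X_2\lesssim1$. To obtain sharp rates we use the fact that the drift of $\xi$ is quadratic in the state.

\begin{proposition}\label{p:rate}
On a logarithmic channel, $x\lesssim\rho$. On a linear channel with rate at least $R$, $x\lesssim2^{-\nu t}$ for every $\nu<R/n$.
\end{proposition}

\begin{proof}
Define
\begin{gather*}
D(t)=\max_i\sup_{s\ge t}s^{i-1/2}|\xi_i(s)-\xi_i^*|,\qquad
E(t)=\max_it^{i-1}|\hat\xi_i(t)-\xi_i^*|,\\
F(t)=D(t)+\sup_{s\ge\underline t}E(s).
\end{gather*}
The functions $D$ and $F$ are nonincreasing; the bounds on $E$ below show that $F$ is finite. By $H_1$, $D\lesssim t^{-1/4}$. Choose $T_0\ge2$, independent of the solution, so that \eqref{unsat} holds for all $i$ from time $T_0/2$ on. Then \eqref{key} with $a=\xi^*$ gives
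\begin{equation}\label{xF}
x_j(t)\lesssim(L(t)/t)^{j-1}F(t)\le F(t)\qquad(t\ge T_0).
\end{equation}
Since $X_2\lesssim1$, the quadratic bound and \eqref{dxi} yield
\[
\dot\xi_i\lesssim L^{2n}t^{-2i}F^2\lesssim t^{-i-1/2}F^2\qquad(t\ge T_0).
\]
Integrating from $t$ to $\infty$, we obtain
\begin{equation}\label{DF}
D(t)\lesssim F(t)^2\qquad(t\ge T_0).
\end{equation}
In the other direction we use Lemma \ref{l:time} with $a=\xi_i^*$ and $\delta(s)=s^{1/2-i}D(s)$.

\smallskip\noindent{\it Logarithmic channels.}
With $\varepsilon=1/2$, \eqref{tlog} gives
\[
E(t)\lesssim\rho(t)\Bigl[1+\sup_{1\le s\le t}D(s)/\rho(s)\Bigr].
\]
Suppose that $D\lesssim\rho^\beta$ with $0<\beta\le1$. By \eqref{reg} we get $E\lesssim\rho^\beta$, and then $F\lesssim\rho^\beta$ by \eqref{reg} and \eqref{window}. Hence \eqref{DF} gives $D\lesssim\rho^{\min\{2\beta,1\}}$; on $[1,T_0]$ this bound is trivial. The supposition holds for some $\beta>0$, because $D\lesssim t^{-1/4}$ and $t^{-C_0}\lesssim\rho$. After finitely many repetitions it holds for $\beta=1$. Then $F\lesssim\rho$, and \eqref{xF} proves the claim.

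\smallskip\noindent{\it Linear channels.}
Put $c=R/(40n)$. By \eqref{tlin2}, $E(t)\lesssim D(9t/10)+2^{-ct}$ for $t\ge2$. For large $t$ we have $\underline t\ge5t/6$, and so $F(t)\lesssim D(3t/4)+2^{-ct/2}$. By \eqref{DF} there are $K$ and $T\ge T_0$, independent of the solution, such that
\[
D(t)\le K\bigl(D(3t/4)^2+2^{-ct}\bigr)\qquad(t\ge T).
\]
Enlarge $T$ so that $D(3T/4)\le1/(4K)$ for all the solutions considered and $4K^2\le2^{cT/2}$. Put $\nu_0=\min\{1/T,c/2\}$. We claim that
\[
D(t)\le\frac{2^{-\nu_0t}}{2K}\qquad(t\ge3T/4).
\]
This is true on $[3T/4,T]$. If $t\ge T$ and it is true at $3t/4$, then
\[
D(t)\le\frac{2^{-3\nu_0t/2}}{4K}+\frac{2^{-ct/2}}{4K}\le\frac{2^{-\nu_0t}}{2K}.
\]
The claim follows by induction.

Now suppose that $D\lesssim2^{-\omega t}$ for some $\omega>0$. By \eqref{tlin} and \eqref{window}, $E$ and $F$ are $\lesssim2^{-\nu t}$ for every $0<\nu<\min\{\omega,R/n\}$. By \eqref{DF}, $D\lesssim2^{-2\nu t}$. So we may replace $\omega$ by $3\omega/2$ as long as $\omega<R/n$. Starting from $\nu_0$, we reach $\omega\ge R/n$ in finitely many steps. Then $F\lesssim2^{-\nu t}$ for every $\nu<R/n$, and \eqref{xF} completes the proof.
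\end{proof}

All the negative results come from one volume estimate.

\begin{lemma}\label{l:vol}
For each plant there are $\varepsilon_0,C>0$ with the following property. For any channel, any coder-controller, $0<\varepsilon\le\varepsilon_0$ and $1\le\tau\le T-1$, the set of initial states for which $|x(t)|\le\varepsilon$ on $[T-\tau,T]$ has outer measure at most
\[
C\,\varepsilon^n\,\tau^{-d}\,2^{B(T)} .
\]
\end{lemma}

\begin{proof}
The controller can produce at most $2^{B(T)}$ inputs on $[1,T]$. Fix one of them. Let $x$ and $\tilde x$ be two solutions with this input, both of norm at most $\varepsilon\le1$ on $[T-\tau,T]$. On this interval their difference $v$ satisfies
\[
\dot v=(A+G(t))v,\qquad G(t)=\int_0^1\frac{\partial h}{\partial x}\bigl(\tilde x(t)+\lambda v(t)\bigr)\,d\lambda .
\]
The matrix $G$ is strictly upper triangular. Its entries are at most $C\varepsilon$ in modulus, because $h$ is $C^2$ and its derivative at $0$ vanishes by \eqref{quad}. For $s\in[0,1]$ put $z_i(s)=\tau^{i-1}v_i(T-\tau+\tau s)$. Then
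\[
\frac{dz_i}{ds}=(Az)_i+\sum_{j>i}\tau^{i+1-j}G_{ij}z_j ,
\]
and $\tau^{i+1-j}\le1$. Gronwall's inequality gives $|z(s)-e^{As}z(0)|\le C\varepsilon|z(0)|$.

The first component of $e^{As}z(0)$ is the polynomial $\sum_iz_i(0)s^{i-1}/(i-1)!$. Its maximum modulus on $[0,1]$ is at least $c_n|z(0)|$, for some $c_n>0$. Since $|z_1|\le2\varepsilon$, we get $(c_n-C\varepsilon)|z(0)|\le2\varepsilon$. For small $\varepsilon_0$ this means $|v_i(T-\tau)|\le C\varepsilon\tau^{1-i}$.

The states at time $T-\tau$ of all such solutions therefore lie in a box of volume $C\varepsilon^n\tau^{-d}$. For a fixed input, the map $x(1)\mapsto x(T-\tau)$ is a volume-preserving diffeomorphism, since \eqref{plant} has zero divergence. Summing over the inputs proves the lemma.
\end{proof}

Below we use the fact that the outer measure of an increasing union of a sequence of sets is the limit of their outer measures. Thus the encoder need not be measurable.

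\begin{proof}[Proof of Theorem \ref{t:2}]
Choose $\mu$ by Lemma \ref{l:coord} so that $|u|\le\bar u$. The estimates in (i) and (ii) are Proposition \ref{p:rate}. They give property (b) of the definition, provided in case (i) that $\rho\to0$.

To prove (a), let $\varepsilon>0$. Choose $T$ such that $|x(t)|\le\varepsilon$ for $t\ge T$ and $|x(1)|\le1$, and put $\Xi(t)=\max_{1\le s\le t}|\xi(s)|$. By Lemma \ref{l:scalar}, $|\zeta_i|\le|\hat\xi_i|\le\Xi$. Hence \eqref{key} with $a=0$ gives $|x|\le C\,\Xi$ on $[1,T]$, with $C$ depending on $T$. For $|x(1)|\le1$ the solutions are uniformly bounded, so $|h(x)|\le C|x|$ along them, and $|\dot\xi|\le C\,\Xi$ on $[1,T]$. By Gronwall's inequality, $|x(t)|\le C|x(1)|$ on $[1,T]$. This proves (a).

For (iii), consider first a logarithmic channel and a small $\kappa>0$. Let $\Omega_T$, $T\ge2$, be the set of initial states with $|x(t)|\le\kappa\rho(t)$ for all $t\ge T/2$. By \eqref{reg}, these solutions satisfy $|x|\le C\kappa\rho(T)\le\varepsilon_0$ on $[T/2,T]$. Lemma \ref{l:vol} with $\tau=T/2$ bounds the outer measure of $\Omega_T$ by $C\kappa^n$. The sets $\Omega_T$ increase with $T$ and cover the initial states for which $x=o(\rho)$. Letting $\kappa\to0$ shows that these states form a null set.

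Finally, suppose that $S(t)/t\to R$, and fix $\nu>R/n$ and $T_1\ge1$. By Lemma \ref{l:vol} with $\tau=1$, the initial states with $|x(t)|\le2^{-\nu t}$ for all $t\ge T_1$ have outer measure at most $C2^{-n\nu(T-1)+S(T)}$ for all large $T$. This bound tends to zero. A union over rational $\nu$ and integer $T_1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:1}]
It is clear that (iii) implies (i).

Assume (i), and let the set in (i) have outer measure greater than $V>0$. Fix $0<\varepsilon\le\varepsilon_0$. For all large $T$, the initial states with $|x(t)|\le\varepsilon$ for $t\ge T/2$ have outer measure greater than $V$. Lemma \ref{l:vol} with $\tau=T/2$ gives $V\le C\varepsilon^n\rho(T)^{-n}$, with $C$ independent of $\varepsilon$ and $T$. Since $\varepsilon$ is arbitrary, $\rho(T)\to0$. This is (ii).

Assume (ii). We construct a logarithmic channel which never delivers a bit earlier than the given one. Put
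\[
f(t)=\inf_{s\ge t}\bigl(B(s)-d\log s\bigr),\qquad
g(t)=\inf_{1\le s\le t}\bigl(f(s)+\log(t/s)\bigr).
\]
The function $f$ is finite and nondecreasing, and it tends to infinity. It follows that $g\le f$ and
\[
0\le g(t)-g(s)\le\log(t/s)\qquad(1\le s\le t).
\]
Moreover $g(t)\ge\min\{f(\sqrt t),\,f(1)+\frac12\log t\}\to\infty$. Define
\[
\tilde S(t)=\max\{0,\lfloor d\log t+g(t)\rfloor\},\qquad s_k=\min\{t\ge1:\tilde S(t)\ge k\}.
\]
Then $\tilde S$ is the counting function of $\{s_k\}$, and $\tilde S(t)=d\log t+g(t)+O(1)$. The channel with schedule $\{s_k\}$ and zero delay is thus logarithmic and satisfies \eqref{thr}. By Theorem \ref{t:2}, $\Sigma_\mu$ globally asymptotically stabilizes the plant over it, with $|u|\le\bar u$.

Since $\tilde S\le B$, we have $\theta_k\le s_k$. The encoder for the given channel knows the plant and $x(1)$. It can therefore compute the $k$th bit of the closed loop just described and send it at time $t_k$. The decoder stores this bit until time $s_k$ and then acts as in $\Sigma_\mu$. The two loops have the same input and the same state, which proves (iii).
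\end{proof}

\section{Conclusion}

For the feedforward plants \eqref{plant}--\eqref{quad}, and noiseless, order-preserving channels with state-independent timing, the information needed for stabilization is $\frac{n(n-1)}2\log_2t$ bits plus an unbounded surplus. On an arbitrary channel our sufficiency proof uses the model and the arrival times. On logarithmic and linear channels one feedback scheme works without them. It gives the optimal order of decay on logarithmic channels, and the optimal exponent on linear channels of constant rate. We have not treated persistent disturbances, measurement noise or transmission errors.

\begin{thebibliography}{99}

\bibitem{BL} R.~W. Brockett and D.~Liberzon. Quantized feedback stabilization of linear systems. \emph{IEEE Trans. Automat. Control}, 45:1279--1289, 2000.

\bibitem{Col} F.~Colonius. Minimal bit rates and entropy for exponential stabilization. \emph{SIAM J. Control Optim.}, 50:2988--3010, 2012.

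\bibitem{CH} F.~Colonius and B.~Hamzi. Entropy for practical stabilization. arXiv:2009.08187.

\bibitem{CZK} Y.~Cong, X.~Zhou and R.~A. Kennedy. Finite blocklength entropy-achieving coding for linear system stabilization. \emph{IEEE Trans. Automat. Control}, 66, 2021.

\bibitem{DDGV} I.~Daubechies, R.~DeVore, C.~S. G\"unt\"urk and V.~Vaishampayan. A/D conversion with imperfect quantizers. \emph{IEEE Trans. Inform. Theory}, 52:874--885, 2006.

\bibitem{DP05} C.~De Persis. $n$-bit stabilization of $n$-dimensional nonlinear systems in feedforward form. \emph{IEEE Trans. Automat. Control}, 50:299--311, 2005.

\bibitem{DP07} C.~De Persis. Minimal data rate stabilization of nonlinear systems over networks with large delays. arXiv:0706.2631, 2007.

\bibitem{Jay} N.~S. Jayant. Adaptive delta modulation with a one-bit memory. \emph{Bell Syst. Tech. J.}, 49:321--342, 1970.

\bibitem{KVW} A.~Kanigowski, K.~Vinhage and D.~Wei. Slow entropy of some parabolic flows. arXiv:1711.09460.

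\bibitem{KFR} M.~J. Khojasteh, M.~Franceschetti and G.~Ranade. Stabilizing a linear system using phone calls when time is information. arXiv:1804.00351.

\bibitem{LLL} Q.~Ling, M.~D. Lemmon and H.~Lin. Asymptotic stabilization of dynamically quantized nonlinear systems in feedforward form. \emph{J. Control Theory Appl.}, 8:27--33, 2010.

\bibitem{MMF} F.~Mazenc, S.~Mondi\'e and R.~Francisco. Global asymptotic stabilization of feedforward systems with delay in the input. \emph{IEEE Trans. Automat. Control}, 49:844--850, 2004.

\bibitem{NE} G.~N. Nair and R.~J. Evans. Exponential stabilisability of finite-dimensional linear systems with limited data rates. \emph{Automatica}, 39:585--593, 2003.

\bibitem{NEMM} G.~N. Nair, R.~J. Evans, I.~M.~Y. Mareels and W.~Moran. Topological feedback entropy and nonlinear stabilization. \emph{IEEE Trans. Automat. Control}, 49:1585--1597, 2004.

\bibitem{survey} G.~N. Nair, F.~Fagnani, S.~Zampieri and R.~J. Evans. Feedback control under data rate constraints: an overview. \emph{Proc. IEEE}, 95(1), 2007.

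\bibitem{SW} R.~Sailer and F.~Wirth. Stabilization of nonlinear systems with delayed data-rate-limited feedback. \emph{Proc. European Control Conference}, 2009.

\bibitem{TM} S.~Tatikonda and S.~Mitter. Control under communication constraints. \emph{IEEE Trans. Automat. Control}, 49:1056--1068, 2004.

\bibitem{Teel} A.~R. Teel. Global stabilization and restricted tracking for multiple integrators with bounded controls. \emph{Systems Control Lett.}, 18:165--171, 1992.

\bibitem{ZY} M.~Zamani and G.~Yang. Input-to-state stabilization of linear systems under data-rate constraints. arXiv:2603.28016, 2026.

\end{thebibliography}

\begin{center}APPENDIX\end{center}

\begin{center}Proof of Lemma \ref{l:scalar}\end{center}

The estimate always belongs to $I$. If $c$ is the midpoint tested by bit $m$, then $\hat a_m=\max\{\hat a_{m-1},c\}$ when $a_m\ge c$, and $\hat a_m=\min\{\hat a_{m-1},c\}$ otherwise. So $\hat a_m$ lies between $\hat a_{m-1}$ and $a_m$. This proves the first assertion.

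Let $I_m$ be the interval after $m$ bits, before any further dilation. Let $\ell_m$ be its half-length, $\gamma_m$ its distance from $a$, and $e_m=|\hat a_m-a|$.

\smallskip\noindent{\it Step 1: mixed blocks.}
From the rules and the observation above,
\begin{equation}\label{basic}
e_m\le2\ell_m+\gamma_m,\quad e_m\le\max\{e_{m-1},\delta_m\},\quad\gamma_m\le\max\{\gamma_{m-1},\delta_m\}.
\end{equation}
In particular $e_m,\gamma_m\le K$ for all $m$. Suppose that a mixed block starts with bit $l$. At its end, both endpoints of $I$ are midpoints tested during the block. The lower one is at most $a+\delta_l$, and the upper one is at least $a-\delta_l$. Hence $\gamma_m\le\delta_l$ at the end of the block and, by \eqref{basic}, for all later $m$.

\smallskip\noindent{\it Step 2: constant blocks.}
Suppose that block $j$ is constant and consists of bits $k+1,\dots,m$. Put $H=Z_j\ell_k$, so that $\ell_m=q_jH$. The last midpoint tested is at distance $(1-2q_j)H$ from the centre of $I_k$, and $a_m$ is at least as far from that centre. Therefore
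\[
(1-2q_j)H\le\ell_k+\gamma_k+\delta_m .
\]
Since $q_j\le1/8$, we have $\ell_k\le H/(1+8q_j)\le(1-4q_j)H$. Thus $2\ell_m\le\gamma_k+\delta_m$, and so $\ell_m\le K$. If an earlier mixed block starts with bit $l$, Step 1 and \eqref{basic} give
\begin{equation}\label{const}
\ell_m\le\delta_l,\qquad e_{m'}\le3\delta_l\quad\text{for all }m'\ge m .
\end{equation}

\smallskip\noindent{\it Step 3: runs of constant blocks are short.}
Suppose that blocks $p+1,\dots,p+s$ are constant, with $p\ge0$ and $s\ge1$. The first $p+1$ blocks contain at most $3(p+1)^2$ bits. So the half-length at the end of block $p+1$ is at least $2^{-3(p+1)^2}$. Each of the next $s-1$ blocks multiplies it by at least $2^{(p+1)^{3/2}}$. By Step 2,
\[
(s-1)(p+1)^{3/2}\le3(p+1)^2+\log K ,
\]
and hence $s\le C\sqrt{p+1}$. It follows, also for $s=0$, that $\log Z_{p+s+1}$ and the total length of blocks $p,\dots,p+s+1$ are at most $C(p+1)^{3/2}$. Here block $0$ is empty. If $p\ge1$ and block $p$ starts with bit $l$, then $l\ge p^2/2$, so both quantities are at most $Cl^{3/4}$.

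\smallskip\noindent{\it Step 4: conclusion.}
Fix $m$, and let $\Delta$ be the maximum in \eqref{scalar}, with $C$ sufficiently large. We consider the blocks completed by bit $m$. If none is mixed, Step 3 with $p=0$ bounds $m$, and $e_m\le K\le C2^{-m}$.

Otherwise let $l'$ be the first bit of the last mixed block. By Step 3, $m-l'\le C(l')^{3/4}$. By Step 1, $\gamma_m\le\delta_{l'}\le\Delta$. Two cases remain, and in both we use $\prod_j(1+8q_j)<\infty$.

If no constant block follows a mixed one, all large dilations come from an initial run of constant blocks. By Step 3 their product is bounded. So $\ell_m\le C2^{-m}$, and $e_m\le C2^{-m}+\Delta$.

Otherwise let the last constant block be block $p+s$, ending with bit $k$, where block $p$ is the last mixed block before it. Let $l$ be the first bit of block $p$. By \eqref{const} and Step 3, $e_m\le3\delta_l$ and
\[
\ell_m\le C\,Z_{p+s+1}\,2^{k-m}\,\delta_l\le\delta_l\,2^{\,l-m+Cl^{3/4}} .
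\]
Hence $e_m\le\min\{3\delta_l,2\ell_m\}+\gamma_m\le4\Delta$. \qed

\begin{center}Proof of Lemma \ref{l:alloc}\end{center}

For $1\le s\le t$ we have $\log(t/s)\le\log(1+t-s)$. So both classes of channels satisfy, for some $C_1\ge1$,
\[
S(t)-S(s)\ge d\log(t/s)-C_1,\qquad\theta_k\le C_1t_k .
\]
If $t_{k'}\le t<t_k$, then $k-k'\ge S(t)-S(t_{k'})$. Letting $t\uparrow t_k$, we obtain
\begin{equation}\label{gap}
k-k'\ge d\log(t_k/t_{k'})-C_1\qquad(k'\le k);
\end{equation}
the case $t_{k'}=t_k$ is trivial. Put
\[
g_k=\frac{k-d\log t_k}{n},\qquad v_i(k)=N_i(k)-(i-1)\log t_k .
\]
Then $\sum_iv_i(k)=ng_k$, and \eqref{gap} gives $g_{k'}\le g_k+C_1$ for $k'\le k$.

Let $k'\le k$ be the last bit given to component $i$. The minimum in \eqref{alloc} is at most the average over $i$, so
\[
v_i(k)\le v_i(k')\le g_{k'}+1\le g_k+C_1+1 .
\]
If there is no such bit, then $v_i(k)\le0\le g_k+C_1-g_1$. The $n$ numbers $v_i(k)-g_k$ are thus bounded above and have sum zero. Hence they are bounded, which is \eqref{Ni}.

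By \eqref{gap}, $t_{k+1}\le Ct_k$. If $k=B(t)\ge1$, then $t_k\le t<\theta_{k+1}\le Ct_k$. So $\log t_k=\log t+O(1)$, and \eqref{Bi} follows from \eqref{Ni}. On the bounded interval where $B(t)=0$, \eqref{Bi} is trivial.

Finally, $S(t/C_1)\le B(t)\le S(t)$ for $t\ge C_1$. On a logarithmic channel the upper bound in \eqref{log} then shows that $S-B$ is bounded. So \eqref{log} holds for $B$ up to additive constants, and \eqref{reg} follows from \eqref{rho}. \qed

\end{document}
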